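\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\fwd}{\mathcal{G}}
\newcommand{\Wd}{\mathsf{W}}
\newcommand{\Ad}{\mathsf{A}}

\begin{document}
\title{Half as many samples as parameters:\\ Bayesian inference for population models with unknown random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study populations in which every individual follows an analytic ordinary differential equation with its own vector of $n$ parameters, and is observed with noise at only $m$ times. The conditional law of the parameters given the covariates is unknown and has no parametric form. If the times come from finitely many schedules, this law is not identifiable for $m<n$. We show that an arbitrarily small random perturbation of the times halves the requirement. It suffices that the values and slopes of the observed curve at $m$ times determine the parameter nondegenerately, although no slope is observed. With $m=\lceil n/2\rceil$, this condition holds locally for every structurally identifiable model, and globally for linear compartment models. For $N$ individuals and a compact parameter set, we prove posterior contraction at the rate $\log\log N/\log N$ for the conditional law, and at the rate $N^{-c/\log\log N}$ for the covariate-parameter relationship. For the $d$-compartment model, which has $2d$ parameters, the first rate is minimax optimal for every $m\geq d$ and unattainable for $m<d$. In the two-compartment model, two blood samples per patient identify the population law, even if it has log-normal tails, whereas one sample does not identify the mean log-clearance.
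\end{abstract}

\section{Introduction}

In population modelling, all individuals obey the same ordinary differential equation initial value problem (ODE-IVP), but each has a parameter vector of their own. A standard example from pharmacokinetics is the two-compartment model
\begin{equation}\label{eq_two}
\begin{aligned}
V_1\dot s_1&=Q(s_2-s_1)-CL\,s_1, & s_1(0)&=D_0/V_1,\\
V_2\dot s_2&=Q(s_1-s_2), & s_2(0)&=0.
\end{aligned}
\end{equation}
Here $s_1$ is the drug concentration in the blood and $D_0$ is a known dose. The parameter $p=\log(CL,V_1,Q,V_2)\in\R^4$ consists of the logarithms of a clearance, two volumes and an exchange rate. Only $s_1$ can be measured, and each measurement costs a blood sample.

Lie \cite{Lie} treated the case where $p=\theta(x)$ is a deterministic function of covariates $x$, such as age and weight, and proved posterior contraction and Bernstein--von Mises theorems for the covariate-to-parameter map (CPM) $\theta$. These results need a linear diagonalisable ODE and at least as many samples per individual as there are parameters. That paper closes by asking whether fewer samples would do, perhaps only one, and whether more general ODEs can be treated.

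The number of samples is a serious constraint because covariates do not explain all the variation between patients. Two patients with the same covariates differ by so-called random effects, so their samples cannot be pooled as if they came from one curve. What a dosing rule requires is the conditional law $P_x$ of $p$ given $x$, and the CPM is the mean of this law. With fewer samples than parameters, no patient's parameter vector can be recovered, even from noiseless data. Our goal is to determine how many samples per individual are nevertheless enough to infer $P_x$, when nothing is assumed about its shape.

\paragraph{Outline}
Section~\ref{sec_ode} introduces a condition on values and slopes and verifies it for several classes of ODE-IVPs. Section~\ref{sec_forward} proves that this condition implies a global stability estimate for the forward operator. Section~\ref{sec_bayes} derives posterior contraction rates and minimax lower bounds. Section~\ref{sec_application} treats compartment models, including \eqref{eq_two}, and Section~\ref{sec_conclusion} concludes.

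\paragraph{Contributions}
The main result, Theorem~\ref{thm_stability}, shows that at the level of the population a randomly timed sample counts twice, once as a value and once as a slope. It applies to nonlinear and to non-diagonalisable ODEs, and the sampling windows may be arbitrarily short. Theorem~\ref{thm_lower} shows that, as far as rates are concerned, a sample never counts more than twice. For the $d$-compartment model with $2d$ parameters, $m$ samples per individual and $N$ individuals, we obtain the following for the minimax Wasserstein risk.
\begin{center}
\begin{tabular}{lll}
\hline
Sampling times & Samples & Population law\\
\hline
finitely many schedules & $m<2d$ & not identifiable\\
any design & $m=1<d$ & not identifiable\\
any design & $m<d$ & risk at least of order $(\log N)^{-m/d}$\\
random within windows & $m\geq d$ & risk exactly of order $\log\log N/\log N$\\
\hline
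\end{tabular}
\end{center}
Thus $d$ samples give the same rate as any larger fixed number. The rate is logarithmic because the law is unrestricted. The CPM is recovered much faster, at the rate $N^{-c/\log\log N}$. As in \cite{Lie}, no regularity of the covariate distribution is needed.

\subsection{Related work}

Nonparametric estimation of the population law goes back to Mallet \cite{Mallet} and is used with sparse clinical data \cite{Yamada}. Chafa\"i and Loubes \cite{CL} prove consistency of the maximum likelihood estimator in our observation model without covariates. They assume identifiability, note that it is difficult to check, and obtain no rates. Identifiability under specific assumptions on the random effects is discussed in \cite{LA}.

If the observed curve is linear in the parameters, then the problem is one of random coefficient regression or tomography; see \cite{BH,GG,Zeng}. The recent work \cite{BP} identifies moments in linear panels with fewer observations than coefficients. These arguments use linearity, which fails for \eqref{eq_two}. The rate $\log\log N/\log N$ is known from one-dimensional Gaussian deconvolution of compactly supported laws \cite{WY}.

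Without noise, our forward operator is an analytic generalised Radon transform with limited data. The closest earlier result is the local uniqueness theorem of Mazzucchelli, Salo and Tzou \cite[Theorem 1.8]{MST}, which extends \cite{BQ,HZ}. Our condition on values and slopes is the form that their Bolker condition takes here. Where their submersion hypothesis also holds, their theorem offers another route to uniqueness for compactly supported laws, but it gives no modulus of continuity. Logarithmic stability estimates with limited data are known for integrals over lines and hyperplanes \cite{AB,CDR,Chol}. We are not aware of an earlier estimate of the strength of Theorem~\ref{thm_stability} for curved fibres, or of an earlier statement of the threshold $n/2$ for nonlinear population models.

Several techniques are borrowed. Differentiating with respect to the direction of a projection is the idea behind Strichartz's proof of the support theorem \cite{Str}. The nested Cauchy estimates in Lemma~\ref{lem_key} come from the calculus of analytic symbols \cite{Sj}, and Lemma~\ref{lem_entire} plays the role of the maximum principle argument in \cite{CDR}. Our contraction proof follows \cite{GGV,Walker}. The lower bounds combine moment matching with dimension counting in the spirit of \cite{Mandache}. Differential equations as an obstruction to the identifiability of mixtures are studied in \cite{LBRH}.

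\subsection{Notation}

We write $[m]=\{1,\dots,m\}$ and $\zeta\cdot y=\sum_j\zeta_jy_j$. Distances in $\R^q$ and $\CC^q$ refer to the maximum norm $|\cdot|$, while $|\beta|_1$ is the order of a multi-index $\beta$. Let $\DD_r=\{z\in\CC:|z|<r\}$. For compact $E\subset\R^q$, let $E_r=\{z\in\CC^q:\operatorname{dist}(z,E)<r\}$.

The set $\mathcal P\subset\R^n$ of admissible parameters is open, $K\subset\mathcal P$ is compact and nonempty, and $\mathcal M_1(K)$ is the set of probability measures on $K$. We fix an arbitrary $\rho>0$ and use two distances on $\mathcal M_1(K)$:
\begin{align*}
\Wd(P,P')&=\sup\Big\{\Big|\int\phi\rd(P-P')\Big|:\ \phi\text{ is $1$-Lipschitz}\Big\},\\
\Ad(P,P')&=\sup\Big\{\Big|\int\phi\rd(P-P')\Big|:\ \phi\text{ is holomorphic on }K_\rho,\ |\phi|\leq1\Big\}.
\end{align*}
The first is the $1$-Wasserstein distance. The second controls means, covariances and other analytic summaries. The positive constants $c$ and $C$ may change from line to line. They may depend on the model, the design, the noise level, $K$ and $\rho$, but not on the laws being compared.

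\section{Properties of solutions to analytic ODE-IVPs}\label{sec_ode}

Consider an ODE-IVP in $\R^d$ with a positive first component, which is observed on the logarithmic scale:
\begin{equation}\label{eq_ivp}
\dot s(t,p)=F(t,s(t,p),p),\qquad s(0,p)=s_0(p),\qquad g(t,p)=\log s_1(t,p).
\end{equation}
The following assumption is in force throughout. It holds if $F$ and $s_0$ are real analytic and the solution exists on $[0,T]$ with $s_1>0$.

\begin{assumption}\label{asmp_analytic}
The function $g$ is real analytic on a neighbourhood of $[0,T]\times\mathcal P$.
\end{assumption}

We call the model \emph{regular} at $p$ if the $n$ functions $t\mapsto\partial_{p_i}g(t,p)$ are linearly independent. We call it \emph{structurally identifiable} on $K$ if it is regular at every point of $K$ and $p\mapsto g(\cdot,p)$ is injective on $K$. For a schedule $\bt=(t_1,\dots,t_m)\in[0,T]^m$, write $g(\bt,p)=(g(t_j,p))_{j\in[m]}$.

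\begin{definition}
The schedule $\bt$ \emph{resolves} $K$ if the value-slope map
\[
H_\bt(p)=\big((g(t_j,p))_{j\in[m]},\ (\partial_tg(t_j,p))_{j\in[m]}\big)\in\R^{2m}
\]
is injective on $K$, and its Jacobian has rank $n$ at every point of $K$.
\end{definition}

This forces $2m\geq n$, but allows $m<n$. To verify it we count zeros.

\begin{lemma}\label{lem_zeros}
Let $f$ be a real solution of $f^{(k)}=\sum_{i<k}c_i(t)f^{(i)}$ on a compact interval $I$, where $\sum_i|c_i|\leq M$. Suppose that $f$ has at least $k$ zeros in $I$, counted with multiplicity. If $|I|<\min\{1,1/M\}$, or if the coefficients are constant and all characteristic roots are real, then $f=0$.
\end{lemma}
\begin{proof}
By Rolle's theorem, every $f^{(i)}$ with $i<k$ has a zero, so $\|f^{(i)}\|_\infty\leq|I|^{k-i}\|f^{(k)}\|_\infty$. In the first case, the equation gives $\|f^{(k)}\|_\infty\leq M|I|\,\|f^{(k)}\|_\infty$, so $f^{(k)}=0$ and $f=0$. In the second case, let $\lambda$ be a root. Then $f'-\lambda f=e^{\lambda t}(e^{-\lambda t}f)'$ has $k-1$ zeros and solves an equation of the same type of order $k-1$. By induction it vanishes. Thus $f$ is a multiple of $e^{\lambda t}$ that has a zero.
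\end{proof}

The next result is global and does not require diagonalisability.

\begin{proposition}\label{prop_linear}
Let $F(t,s,p)=A(p)s$, with $A(p)\in\R^{d\times d}$ and $s_0(p)$ analytic in $p$. If the model is structurally identifiable on $K$, then any $d$ distinct times in a sufficiently short interval resolve $K$. If in addition $A(p)$ has real spectrum for all $p\in K$, then any $d$ distinct times resolve $K$.
\end{proposition}
\begin{proof}
Let $\chi_p$ be the characteristic polynomial of $A(p)$, so that $\chi_p(\partial_t)s_1(\cdot,p)=0$. If $H_\bt(p)=H_\bt(q)$, then $f=s_1(\cdot,p)-s_1(\cdot,q)$ has $d$ double zeros and is annihilated by $(\chi_p\chi_q)(\partial_t)$. If $\xi$ is in the kernel of the Jacobian of $H_\bt$ at $p$, then the directional derivative $f=\partial_\xi s_1(\cdot,p)$ has $d$ double zeros. It satisfies $\chi_p(\partial_t)f=-(\partial_\xi\chi_p)(\partial_t)s_1$, so it is annihilated by $\chi_p^2(\partial_t)$. Both operators are monic of order $2d$, with coefficients that are bounded for $p,q\in K$. Lemma~\ref{lem_zeros} and analyticity give $f=0$. Hence $p=q$ and $\xi=0$ respectively.
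\end{proof}

Locally, the smallest possible number $m=\lceil n/2\rceil$ works for every regular model.

\begin{proposition}\label{prop_local}
If the model is regular at $p_0$ and $2m\geq n$, then almost every $\bt\in(0,T)^m$ resolves some closed ball of positive radius centred at $p_0$.
\end{proposition}
\begin{proof}
The functions $\partial_{p_i}g(\cdot,p_0)$ are analytic and linearly independent, so their Wronskian has no zeros on some compact interval. There they solve a monic linear ODE of order $n$. By Lemma~\ref{lem_zeros}, the Jacobian of $H_\bt$ at $p_0$ has rank $n$ if the $t_j$ are distinct points of a short subinterval. Thus one of its $n\times n$ minors is a nonzero analytic function of $\bt$, and is therefore nonzero almost everywhere. Now apply the inverse function theorem.
\end{proof}

\begin{remark}
A global nonlinear example is Michaelis--Menten elimination, $\dot s=-Vs/(K_M+s)$, with $p=(s(0),V,K_M)\in\R^3_{>0}$. Here $-1/\partial_tg=(K_M+e^g)/V$, and $g$ is strictly decreasing. Values and slopes at two distinct times therefore determine $V$ and $K_M$ smoothly, and $s(0)$ is found by solving backwards. So any two distinct times resolve every $K$.
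\end{remark}

\section{Forward operator for random time design}\label{sec_forward}

A \emph{design} is a probability measure $\mu_\bt$ on $[0,T]^m$, from which each individual's schedule is drawn. Let $\varphi$ be the density of $\mathcal N(0,\varsigma^2I_m)$, where $\varsigma>0$ is known. For a finite signed measure $\nu$ on $\mathcal P$, define
\[
\fwd\nu(\bt,y)=\int\varphi(y-g(\bt,p))\,\nu(\mathrm dp),\qquad
\|\fwd\nu\|_1=\iint|\fwd\nu(\bt,y)|\rd y\,\mu_\bt(\mathrm d\bt).
\]
Then $\fwd P(\bt,\cdot)$ is the density of the noisy observations of an individual drawn from $P$.

\begin{assumption}\label{asmp_design}
Some $\bt^*\in(0,T)^m$ resolves $K$, and $\mu_\bt$ dominates a positive multiple of Lebesgue measure on a neighbourhood of $\bt^*$.
\end{assumption}

For example, the $j$-th sample may be taken at an independent uniform time in a short window around $t_j^*$.

\begin{theorem}[Stability estimate]\label{thm_stability}
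Suppose Assumption~\ref{asmp_design} holds. If $P,P'\in\mathcal M_1(K)$ and $\|\fwd(P-P')\|_1\leq\epsilon$ with $0<\epsilon\leq e^{-e}$, then
\[
\Ad(P,P')\leq Ce^{-cR(\epsilon)},\qquad \Wd(P,P')\leq\frac{C}{R(\epsilon)},\qquad\text{where}\quad R(\epsilon)=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.
\]
In particular, $\fwd$ is injective on $\mathcal M_1(K)$.
\end{theorem}

Structural identifiability together with $2m\geq n$ would not suffice. For $g(t,p)=\cos(\omega t+\psi)$ with $p=\omega(\cos\psi,\sin\psi)\neq0$ and $m=1$, all rotation invariant laws give the same data.

Slopes enter the proof because differentiating a population average with respect to $t_j$ produces the factor $\partial_tg(t_j,p)$. We will use this to approximate any analytic function of $p$, multiplied by a rapidly oscillating factor, by a combination of observable functions, with an exponentially small error. A maximum principle then removes the oscillating factor.

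For the rest of this section, Assumption~\ref{asmp_design} holds and $\nu=P-P'$. Choose $r>0$ such that $\mu_\bt$ dominates a multiple of Lebesgue measure on $\bt^*+[-r,r]^m$, and such that $\tau\mapsto g(\bt^*+\tau,p)$ is holomorphic and bounded on $\DD_{3r}^m$, uniformly in $p\in K$. Define
\[
\mathcal L(\tau,\zeta)=\int e^{\zeta\cdot g(\bt^*+\tau,p)}\,\nu(\mathrm dp),\qquad
D(R)=\sup\{|\mathcal L(\tau,\zeta)|:\tau,\zeta\in\CC^m,\ |\tau|\leq r,\ |\zeta|\leq R\}.
\]

\begin{lemma}\label{lem_key}
There is a continuous function $\ell:K\to\R$, independent of $\nu$, such that for every holomorphic $\phi$ on $K_\rho$ with $|\phi|\leq1$ and every $\lambda\geq1$,
\[
\Big|\int\phi\,e^{i\lambda\ell}\rd\nu\Big|\leq Ce^{-c\lambda}+Ce^{C\lambda}D(2\lambda).
\]
\end{lemma}
\begin{proof}
No constant in this proof depends on $\phi$, $\nu$ or $\lambda$.

\emph{Step 1: values and slopes as coordinates.}
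Let $H=H_{\bt^*}$ and $E=H(K)$. An immersion that is injective on a compact set embeds a neighbourhood of that set. Hence $H$ maps a neighbourhood of $K$ onto an analytic submanifold of $\R^{2m}$. Composing the nearest point projection onto this submanifold with $H^{-1}$ gives an analytic map $H^\dagger$, defined near $E$, with $H^\dagger\circ H=\mathrm{id}$ on $K$. For $w=(u,v)$ near $E$, set
\[
y_j(\tau_j,w)=g(t_j^*+\tau_j,H^\dagger w)+\big[u_j-g(t_j^*,H^\dagger w)\big]+\tau_j\big[v_j-\partial_tg(t_j^*,H^\dagger w)\big].
\]
Primes on $y_j$ denote derivatives with respect to $\tau_j$. We have $y(0,w)=u$, $y'(0,w)=v$, and
\begin{equation}\label{eq_yg}
y(\tau,H(p))=g(\bt^*+\tau,p),\qquad p\in K.
\end{equation}
The map $(\tau,w)\mapsto(\tau,y,y')$ is the identity on $\{\tau=0\}$, and its Jacobian is invertible there. We can therefore choose $0<\eta\leq\min\{1,r\}$ and $M\geq1$ such that the following hold on $U=\DD_{2\eta}^m\times E_\eta$: this map is holomorphic and injective, $|y|,|y'|,|y''|\leq M$, and $H^\dagger w\in K_\rho$.

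\emph{Step 2: an oscillatory integral.}
Let $B=8M/\eta$ and
\[
\Phi(\tau,w)=\sum_{j\in[m]}\big(y_j+\tfrac12B\tau_j^2\big),\qquad z_j=\partial_{\tau_j}\Phi=y_j'+B\tau_j.
\]
The map $\tau_j\mapsto-y_j'/B$ is a contraction from $\DD_{2\eta}$ into $\overline{\DD}_{\eta/8}$. So $z_j$ has a unique zero $\tau_j^*(w)$. This zero is holomorphic in $w$, real for real $w$, and satisfies $|\tau_j^*|\leq\eta/8$. Let $\Phi^*(w)=\Phi(\tau^*(w),w)$, and define the real function $\ell=\Phi^*\circ H$ on $K$. By Taylor's formula, there are holomorphic functions $e_j(\tau_j,w)$ with $|e_j|\leq M\leq B/8$ such that
\[
\Phi=\Phi^*+\tfrac12\sum_j\sigma_j^2,\qquad\sigma_j=(\tau_j-\tau_j^*)\sqrt{B+e_j}.
\]
For $w\in E$, let $\gamma_j(w)$ be the polygonal path from $-\eta e^{i\pi/4}$ through $\tau_j^*(w)$ to $\eta e^{i\pi/4}$, and let $\Gamma(w)=\prod_j\gamma_j(w)$. The argument of $-\sigma_j$ on the first segment, and of $\sigma_j$ on the second, differs from $\pi/4$ by at most $\frac32\arcsin\frac18<\pi/12$. Thus $\operatorname{Im}\sigma_j^2\geq\frac B2|\tau_j-\tau_j^*|^2$, and
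\begin{equation}\label{eq_decay}
|e^{i\lambda\Phi}|\leq e^{-\lambda B|\tau-\tau^*|^2/4}\quad\text{on }\Gamma(w).
\end{equation}
Define $a(\tau,w)=\phi(H^\dagger w)\prod_j\partial_{\tau_j}\sigma_j$. Substitute $\sigma_j$ for $\tau_j$, and extend each path to infinity along the rays through its endpoints. This produces Fresnel integrals, and gives, uniformly in $w\in E$,
\begin{equation}\label{eq_fresnel}
\int_{\Gamma(w)}a\,e^{i\lambda\Phi}\rd\tau=e^{im\pi/4}(2\pi/\lambda)^{m/2}\phi(H^\dagger w)\,e^{i\lambda\Phi^*(w)}+O(e^{-c\lambda}).
\end{equation}

\emph{Step 3: removing the slopes from the amplitude.}
Write $x=(\tau,y)$ for the observable variables. By Step 1, $(x,z)$ is a holomorphic coordinate system on $U$. Its range is open and contains $\Sigma\times\{0\}$, where
\[
\Sigma=\{(\tau^*(w),y(\tau^*(w),w)):w\in E\}\subset\R^{2m}
\]
is compact. Let $\Omega_h=\Sigma_h\times\DD_h^m$ and $[f]_h=\sup_{\Omega_h}|f|$. Fix $\delta>0$ such that the closure of $\Omega_{2\delta}$ lies in the range. Then $[a]_{2\delta}\leq C$.

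Let $X_j$ be the derivative $\partial_{\tau_j}$ at fixed $w$. In the new coordinates, $X_j$ is a vector field with bounded holomorphic coefficients on $\Omega_{2\delta}$, and $X_j\Phi=z_j$. Define
\[
\Delta_jf=\frac{f(x,z_1,\dots,z_j,0,\dots,0)-f(x,z_1,\dots,z_{j-1},0,\dots,0)}{z_j},\qquad S=i\sum_jX_j\Delta_j.
\]
Since $f=f(x,0)+\sum_jz_j\Delta_jf$, the product rule gives
\begin{equation}\label{eq_division}
(f-\lambda^{-1}Sf)\,e^{i\lambda\Phi}=f(x,0)\,e^{i\lambda\Phi}+\frac1{i\lambda}\sum_jX_j\big(e^{i\lambda\Phi}\Delta_jf\big).
\end{equation}
Let $\delta\leq h'<h\leq2\delta$. By the Schwarz lemma, $[\Delta_jf]_h\leq2[f]_h/\delta$, with no loss of domain. Cauchy's estimate then yields $[Sf]_{h'}\leq C_0[f]_h/(h-h')$. Applying this $l$ times with equal steps, we obtain
\[
[S^la]_\delta\leq(C_0l/\delta)^l[a]_{2\delta}.
\]
Let $L=\lfloor\delta\lambda/(eC_0)\rfloor$, so that $[\lambda^{-l}S^la]_\delta\leq Ce^{-l}$ for $0\leq l\leq L$. The function $f=\sum_{0\leq l<L}\lambda^{-l}S^la$ then satisfies
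\begin{equation}\label{eq_neumann}
[f]_\delta\leq C,\qquad[f-\lambda^{-1}Sf-a]_\delta=[\lambda^{-L}S^La]_\delta\leq Ce^{-c\lambda}.
\end{equation}

\emph{Step 4: a contour that does not depend on the individual.}
By Lemma~\ref{lem_poly}, there is $\delta'\in(0,\delta]$ with the following property. For every $k\geq0$, there is a polynomial $q_k(x)$ of degree at most $k$ with $|q_k-f(\cdot,0)|\leq Ce^{-ck}$ on $\Sigma_{\delta'}$, whose coefficients have absolute sum at most $Ce^{Ck}$. In particular, $|q_k(\tau,y)|\leq Ce^{C_1k}$ on $U$ for some $C_1$.

Fix $\eta'\in(0,\eta/2)$ so small that $(x,z)\in\Omega_{\delta'}$ on
\[
\Gamma'(w)=\{\tau\in\Gamma(w):|\tau-\tau^*(w)|\leq\eta'\}
\]
for all $w\in E$. Note that $\Gamma'(w)$ is again a product of paths. Let $c_1=B\eta'^2/4$, $\kappa=\min\{1,c_1/(2C_1)\}$ and $k=\lfloor\kappa\lambda\rfloor$.

Integrate \eqref{eq_division} over $\Gamma'(w)$. The last sum contributes only boundary terms, which are $O(e^{-c_1\lambda})$ by \eqref{eq_decay}. Using \eqref{eq_neumann} and the choice of $q_k$, we find that
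\[
\int_{\Gamma'(w)}(a-q_k)\,e^{i\lambda\Phi}\rd\tau=O(e^{-c\lambda}).
\]
On $\Gamma(w)\setminus\Gamma'(w)$ the same integrand is $O(e^{C_1k-c_1\lambda})=O(e^{-c_1\lambda/2})$. So we may replace $a$ by $q_k$ in \eqref{eq_fresnel}. By Cauchy's theorem, we may then replace $\Gamma(w)$ by $\Gamma_0=(e^{i\pi/4}[-\eta,\eta])^m$. Taking $w=H(p)$ and using \eqref{eq_yg}, we obtain, uniformly in $p\in K$,
\begin{multline}\label{eq_representation}
\phi(p)e^{i\lambda\ell(p)}=e^{-im\pi/4}\Big(\frac\lambda{2\pi}\Big)^{m/2}\int_{\Gamma_0}q_k\big(\tau,g(\bt^*+\tau,p)\big)\,e^{i\lambda\mathbf 1\cdot g(\bt^*+\tau,p)}\,e^{-\lambda B\sum_j|\tau_j|^2/2}\rd\tau\\+O(e^{-c\lambda}),
\end{multline}
where $\mathbf 1=(1,\dots,1)$. Finally, for $\tau\in\Gamma_0$ and $|\beta|_1\leq k\leq\lambda$, Cauchy's estimate gives
\[
\Big|\int g(\bt^*+\tau,p)^\beta e^{i\lambda\mathbf 1\cdot g(\bt^*+\tau,p)}\,\nu(\mathrm dp)\Big|=|\partial_\zeta^\beta\mathcal L(\tau,i\lambda\mathbf 1)|\leq\beta!\,\lambda^{-|\beta|_1}D(2\lambda)\leq D(2\lambda).
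\]
Integrating \eqref{eq_representation} against $\nu$ and using the bound on the coefficients of $q_k$ proves the lemma.
\end{proof}

The next result removes the oscillating factor. It does not involve the noise.

\begin{proposition}\label{prop_holder}
There is $C_*>0$ such that, if $R\geq2$ and $D(R)\leq e^{-C_*R}$, then $\Ad(P,P')\leq Ce^{-cR}$.
\end{proposition}
\begin{proof}
For $\phi$ as in Lemma~\ref{lem_key}, the function $\Psi(\lambda)=\int\phi\,e^{i\lambda\ell}\rd\nu$ is entire. Since $\ell$ is real, $|\Psi(\lambda)|\leq2e^{h|\operatorname{Im}\lambda|}$ with $h=\max_K|\ell|$. If $C_*$ is large enough, then Lemma~\ref{lem_key} gives $|\Psi(\lambda)|\leq Ce^{-c\lambda}$ for $1\leq\lambda\leq R/2$. After increasing $C$, this also holds for $0\leq\lambda\leq1$. By Lemma~\ref{lem_entire}, $|\Psi(0)|\leq Ce^{-cR}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_stability}]
Both distances are bounded, so we may assume that $\epsilon$ is small. For $\tau\in[-r,r]^m$,
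\[
\mathcal L(\tau,\zeta)=e^{-\varsigma^2\zeta\cdot\zeta/2}\int e^{\zeta\cdot y}\,\fwd\nu(\bt^*+\tau,y)\rd y.
\]
Let $|\zeta|\leq1$. By the Cauchy--Schwarz inequality and the boundedness of $g$, we have $|\mathcal L(\tau,\zeta)|^2\leq C\int|\fwd\nu(\bt^*+\tau,y)|\rd y$. Hence $\int_{[-r,r]^m}|\mathcal L(\tau,\zeta)|^2\rd\tau\leq C\epsilon$. Since $\mathcal L(\cdot,\zeta)$ is uniformly bounded and Lipschitz on this cube, it is at most $C\epsilon^{1/(m+2)}$ there. The two-constants theorem on $\DD_{2r}\setminus[-r,r]$, applied to one variable $\tau_j$ at a time, gives $D(1)\leq C\epsilon^\vartheta$ for some $\vartheta>0$.

We also have $D(eR)\leq2e^{CR}$. Apply Hadamard's three circles theorem with radii $1$, $R$ and $eR$ on each complex line through $\zeta=0$. This gives
\[
D(R)\leq Ce^{CR}\epsilon^{\vartheta/\log(eR)},\qquad R\geq1.
\]
Take $R=c_2R(\epsilon)$ with $c_2\leq1/e$. Then $\log(eR)\leq\log\log(1/\epsilon)$, so $D(R)\leq Ce^{(C-\vartheta/c_2)R}$. If $c_2$ is small enough, Proposition~\ref{prop_holder} applies for all small $\epsilon$ and gives the bound on $\Ad$.

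Now let $\phi$ be $1$-Lipschitz on a cube containing $K$, and zero at some point. By Jackson's theorem, $\phi$ is within $C/k$ on the cube of a polynomial of degree at most $k$. By Bernstein's growth inequality in each variable, this polynomial is bounded by $Ce^{Ck}$ on $K_\rho$. Thus
\[
\Wd(P,P')\leq C/k+Ce^{Ck}\Ad(P,P'),\qquad k\geq1.
\]
Choosing $k=\lceil c_3R(\epsilon)\rceil$ with $c_3$ small gives the bound on $\Wd$.
\end{proof}

\section{The Bayesian inverse problem and its rates}\label{sec_bayes}

Let $\mathcal X\subset[0,1]^{d_x}$, $d_x\geq1$, be a Borel set of covariates with an arbitrary unknown law $\mu_X$. In this section, $P=(P_x)_{x\in\mathcal X}$ denotes a Markov kernel from $\mathcal X$ to $K$, and $\theta_P(x)=\int p\,P_x(\mathrm dp)$ is its CPM. We observe $N$ independent copies of $(X,\bt,Y)$, where
\begin{equation}\label{eq_model}
Y=g(\bt,p)+\varepsilon,\qquad X\sim\mu_X,\quad p\mid X\sim P^0_X,\quad\bt\sim\mu_\bt,\quad\varepsilon\sim\mathcal N(0,\varsigma^2I_m),
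\end{equation}
and $(X,p)$, $\bt$ and $\varepsilon$ are independent. We denote the data by $Z_N$.

Fix $\alpha\in(0,1]$ and $L>0$, on which the constants may now also depend. Let $\mathcal C$ be the set of kernels with $\Wd(P_x,P_{x'})\leq L|x-x'|^\alpha$ for all $x,x'$. This covers the additive model $p=\theta(x)+\xi$ with H\"older continuous $\theta$ and any bounded random effect $\xi$, and it also lets the shape of the law vary with $x$. Define
\[
d_\Wd(P,P')=\|\Wd(P_x,P'_x)\|_{L^2(\mu_X)},\qquad d_\Ad(P,P')=\|\Ad(P_x,P'_x)\|_{L^2(\mu_X)},\qquad R_N=\frac{\log N}{\log\log N},
\]
where $N\geq16$.

To construct the prior $\Pi_N$, let $J=\lceil N^{1/(2d_x+2n)}\rceil$. Partition $[0,1]^{d_x}$ into $J^{d_x}$ equal cubes, and choose a $1/J$-net of $K$ consisting of $G\leq CJ^n$ points of $K$. Under $\Pi_N$, the law $P_x$ is supported on the net and is constant in $x$ on each cube. The weight vectors of the cubes are independent and uniform on the simplex. This prior does not depend on $\alpha$, $L$ or $\mu_X$.

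\begin{theorem}[Posterior contraction]\label{thm_posterior}
Suppose Assumption~\ref{asmp_design} holds. Then, uniformly in $\mu_X$ and $P^0\in\mathcal C$,
\[
\mathbb E\,\Pi_N\Big(d_\Wd(P,P^0)>\frac C{R_N}\ \text{ or }\ d_\Ad(P,P^0)>Ce^{-cR_N}\ \Big|\ Z_N\Big)\leq Ce^{-\sqrt N}.
\]
The posterior mean $\bar P$ satisfies
\[
\mathbb E\,d_\Wd(\bar P,P^0)\leq C\frac{\log\log N}{\log N},\qquad\mathbb E\,\|\theta_{\bar P}-\theta_{P^0}\|_{L^2(\mu_X)}\leq CN^{-c/\log\log N}.
\]
\end{theorem}
\begin{proof}
We may assume that $N$ is large. Let $\eta=J^{-\alpha}$, so that $N\eta\geq N^{3/4}/2$. The density of one observation with respect to $\mu_X\otimes\mu_\bt\otimes\mathrm dy$ is $f_P(x,\bt,y)=\fwd P_x(\bt,y)$. Call $P$ and $P'$ \emph{close} if $\sup_x\Wd(P_x,P'_x)\leq(L+1+\operatorname{diam}K)\eta$. On $K$, the function $p\mapsto\varphi(y-g(\bt,p))/\varphi(y)$ is at least $ce^{-C|y|}$ and has Lipschitz constant at most $Ce^{C|y|}$. Hence close kernels satisfy
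\begin{equation}\label{eq_bracket}
f_P\leq(1+\eta u(y))f_{P'},\qquad u(y)=Ce^{C|y|}.
\end{equation}
There is a constant $C_2$ such that $\int uf_P\leq C_2$ for every kernel $P$.

The support of $\Pi_N$ contains a kernel $P^*$ with $\sup_x\Wd(P^*_x,P^0_x)\leq(L+1)\eta$. The kernels $(1-\eta)P^*+\eta P$, with $P$ in the support, are close to $P^0$ and have prior mass at least $\eta^{GJ^{d_x}}$. By rounding the weights down to multiples of $\eta/G$, we partition the support into at most $(2G/\eta)^{GJ^{d_x}}$ cells of mutually close kernels. Since $GJ^{d_x}\leq C\sqrt N$, the prior mass is at least $e^{-N\eta}$ and there are at most $e^{N\eta}$ cells.

Let $\Lambda_P$ be the likelihood ratio of $P$ to $P^0$ given $Z_N$. By \eqref{eq_bracket} and Markov's inequality, with probability at least $1-e^{-N\eta}$,
\[
\int\Lambda_P\,\Pi_N(\mathrm dP)\geq e^{-N\eta}\prod_{k\in[N]}(1+\eta u(Y^{(k)}))^{-1}\geq e^{-(C_2+2)N\eta}.
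\]
Let $\mathcal B=\{P:\int|f_P-f_{P^0}|>M\sqrt\eta\}$. Recall that $\int\sqrt{ff'}\leq1-\frac18(\int|f-f'|)^2$ for probability densities $f,f'$. If a cell contains some $P'\in\mathcal B$, then \eqref{eq_bracket} gives
\[
\mathbb E\Big(\int_{\text{cell}}\Lambda_P\,\Pi_N(\mathrm dP)\Big)^{1/2}\leq\Big(\int(1+\eta u)\sqrt{f_{P'}f_{P^0}}\Big)^N\leq e^{-(M^2/8-C_2)N\eta}.
\]
A probability is at most its square root, and the square root is subadditive. Therefore, for a large enough constant $M$,
\[
\mathbb E\,\Pi_N(\mathcal B\mid Z_N)\leq e^{-N\eta}+e^{(C_2+2)N\eta/2}\,e^{N\eta}\,e^{-(M^2/8-C_2)N\eta}\leq2e^{-N\eta}.
\]

If $P\notin\mathcal B$, then $\|\fwd(P_x-P^0_x)\|_1\leq\eta^{1/4}$ outside a set of $\mu_X$-measure at most $M\eta^{1/4}$. Since $\eta$ is of the order of a negative power of $N$, we have $R(\eta^{1/4})\geq cR_N$. Theorem~\ref{thm_stability} and the boundedness of $\Wd$ and $\Ad$ now give the first claim. The bounds for $\bar P$ follow by Jensen's inequality, because both losses are convex and $|\theta_P(x)-\theta_{P'}(x)|\leq C\Ad(P_x,P'_x)$.
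\end{proof}

We turn to lower bounds. We say that the model has a \emph{scale direction} if there is $e\in\R^n$ such that $g(t,p+be)=g(t,p)+b$ whenever $p$ and $p+be$ belong to $\mathcal P$. In linear pharmacokinetics, such a direction comes from the unknown volume.

\begin{theorem}[Minimax lower bounds]\label{thm_lower}
Let $K$ have nonempty interior, let $\mu_X$ and the design be arbitrary, and let $r_N=(\log N)^{\min\{1,2m/n\}}$. Then every estimator $\hat P$ satisfies
\[
\sup_{P^0\in\mathcal C}\mathbb E\,d_\Wd(\hat P,P^0)\geq c/r_N,\qquad\sup_{P^0\in\mathcal C}\mathbb E\,d_\Ad(\hat P,P^0)\geq ce^{-Cr_N}.
\]
If the model has a scale direction, then these bounds also hold with $r_N=R_N$, for every $m$.
\end{theorem}

So for $2m<n$, the contraction rates in $d_\Wd$ and $d_\Ad$ from Theorem~\ref{thm_posterior} are unattainable in every analytic model. Together with Proposition~\ref{prop_local}, this shows that $\lceil n/2\rceil$ is the exact threshold for these rates near every regular point.

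\begin{proof}
The map $u\mapsto\varphi(\cdot-u)$ from $\CC^m$ to $L^1(\R^m)$ is entire, with norm at most $e^{C|\operatorname{Im}u|^2}$. We give three constructions of a cube $Z\subset K$ and, for each $k\geq1$, a space $\mathcal V_k$ of real functions on $Z$ that contains the constants. They have the following property: if $P,P'\in\mathcal M_1(Z)$ give the same integral to every function in $\mathcal V_k$, then $\int|\fwd(P-P')(\bt,y)|\rd y\leq\epsilon_k$ for all $\bt$.

(i) Let $Z$ be a small $n$-dimensional cube, and let $\mathcal V_k$ be the polynomials of degree less than $k$. Taylor expansion of $p\mapsto\varphi(\cdot-g(\bt,p))$ gives $\epsilon_k=C2^{-k}$, and $\dim\mathcal V_k\leq k^n$.

(ii) Keep the same $Z$. Let $M\geq1$ bound $|g(t,p)|$ for $p\in K$ and $t$ in a complex neighbourhood of $[0,T]$. Write $\varphi(\cdot-u)=\sum_\beta u^\beta\psi_\beta$, where $\sum_\beta(2M)^{|\beta|_1}\|\psi_\beta\|_{L^1}<\infty$. For $u=g(\bt,p)$, the terms with $|\beta|_1\geq k$ have total norm at most $C2^{-k}$. Cover $[0,T]^m$ by finitely many small cubes, independently of $k$. On each of them, $\bt\mapsto g(\bt,p)^\beta$ is within $CM^{|\beta|_1}2^{-k}$ of its Taylor polynomial of degree less than $k$. Let $\mathcal V_k$ be spanned by the coefficients of these polynomials for $|\beta|_1<k$, viewed as functions of $p$. Then $\epsilon_k=C2^{-k}$ and $\dim\mathcal V_k\leq Ck^{2m}$.

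(iii) Given a scale direction, let $Z$ be a short segment of points $p_0+be$, and let $\mathcal V_k$ be the polynomials in $b$ of degree less than $k$. Cauchy's estimate for $b\mapsto\varphi(\cdot-g(\bt,p_0)-b\mathbf 1)$ on the circle $|b|=2\sqrt k$ gives $\epsilon_k=(C/k)^{k/2}$, and $\dim\mathcal V_k=k$.

Use (i) if $2m\geq n$, (ii) if $2m<n$, and (iii) for the last claim. Let $k$ be minimal with $\epsilon_k\leq1/N$. Then $k\leq C\log N$ in (i) and (ii), and $k\leq CR_N$ in (iii). In each case there is an integer $2\leq q\leq Cr_N$ such that the regular grid in $Z$ with $q$ points per side has more than $\dim\mathcal V_k$ points. Some nonzero signed measure on this grid annihilates $\mathcal V_k$. After normalisation it equals $P-P'$, where $P$ and $P'$ are probability measures with disjoint supports.

The grid spacing gives $\Wd(P,P')\geq c/q$. By Lagrange's formula, the polynomial that interpolates the signs of $P-P'$ on the grid is bounded by $e^{Cq}$ on $K_\rho$, so $\Ad(P,P')\geq e^{-Cq}$. Regarded as constant kernels, $P$ and $P'$ belong to $\mathcal C$, and the corresponding laws of $Z_N$ are within total variation distance $N\epsilon_k/2\leq1/2$. Le Cam's two-point inequality completes the proof.
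\end{proof}

The last result of this section shows that no finite list of schedules can replace the random perturbation of the times.

\begin{proposition}\label{prop_finite}
If $m<n$ and $\mu_\bt$ has finite support, then every open ball in $\mathcal P$ carries two different probability measures $P,P'$ with $\|\fwd(P-P')\|_1=0$.
\end{proposition}
\begin{proof}
Suppose that a nonzero linear differential operator $\mathcal D$ with smooth coefficients on the ball satisfies
\begin{equation}\label{eq_annihilate}
\mathcal D\big[f(g(\bt,\cdot))\big]=0\quad\text{for all }f\in C^\infty(\R^m)\text{ and }\bt\in\operatorname{supp}\mu_\bt.
\end{equation}
Choose a test function $\chi$ with $\mathcal D^*\chi\neq0$, where $\mathcal D^*$ is the formal adjoint, and let $\nu=\mathcal D^*\chi\rd p$. Taking $f=1$ and $f=\varphi(y-\cdot)$ shows that $\nu$ has total mass zero and that $\|\fwd\nu\|_1=0$. The normalised positive and negative parts of $\nu$ are then the required laws.

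It remains to find $\mathcal D=\sum_{|\gamma|_1\leq k}c_\gamma\partial^\gamma$. By the chain rule, the left-hand side of \eqref{eq_annihilate} is a combination of the functions $(\partial^\beta f)(g(\bt,\cdot))$ with $|\beta|_1\leq k$. If there are $q$ schedules, setting the coefficients to zero gives $q\binom{k+m}m$ homogeneous linear equations, with analytic coefficients, for $\binom{k+n}n$ unknowns $c_\gamma$. For large $k$ there are more unknowns than equations. The analytic functions on a ball form an integral domain, so there is a nonzero analytic solution.
\end{proof}

\begin{remark}\label{rem_hankel}
For every $n$, there is a model in which $\lceil n/2\rceil$ is also the exact threshold for identifiability. Take $s_1=\sum_{i\in[n]}p_ie^{-it}$ with $p\in\R^n_{>0}$, where $i$ is the summation index. For $2m\geq n$, any $m$ distinct times resolve every $K$, by Lemma~\ref{lem_zeros}. For $2m<n$, the operator $\det(\partial_{p_{i+j+1}})_{0\leq i,j\leq m}$ satisfies \eqref{eq_annihilate} for every design. Indeed, on functions of $(s_1(t_l))_{l\in[m]}$, this matrix of commuting operators acts as a sum of $m$ matrices of rank one.
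\end{remark}

\section{Application to compartment models}\label{sec_application}

After a bolus dose, the blood concentration in the standard $d$-compartment model is
\begin{equation}\label{eq_multi}
s_1(t,p)=\sum_{i\in[d]}e^{b_i-k_it},\qquad p=(b,k)\in\mathcal P=\R^d\times\{0<k_1<\dots<k_d\}.
\end{equation}
There are $n=2d$ parameters, and the clearance is $CL=D_0/\int_0^\infty s_1\rd t$. We call a design \emph{diffuse} if it dominates a positive multiple of Lebesgue measure on some nonempty open set.

\begin{theorem}\label{thm_compartment}
Consider \eqref{eq_multi}, and let $K\subset\mathcal P$ be compact with nonempty interior.
\begin{enumerate}
\item If $m\geq d$ and the design is diffuse, then the conclusions of Theorem~\ref{thm_posterior} hold, and the minimax risk over $\mathcal C$ in $d_\Wd$ is of exact order $\log\log N/\log N$.
\item If $m<d$, then for every design this risk is at least $c(\log N)^{-m/d}$.
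\item If $m=1<d$, then there are $P,P'\in\mathcal M_1(K)$ that produce the same data under every design, although $\int\log CL\rd P\neq\int\log CL\rd P'$.
\item If $m\geq d$ and the design is diffuse, then $\|\fwd(P-P')\|_1=0$ implies $P=P'$ for all laws on $\mathcal P$ that satisfy
\begin{equation}\label{eq_tails}
\int e^{a|b|}\rd P<\infty\ \text{ for some }a>0,\qquad\int(k_{i+1}-k_i)^{-q}\rd P<\infty\ \text{ for all }i<d,\ q>0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The function \eqref{eq_multi} is the first component of the solution of a linear ODE-IVP in $\R^d$, defined by the companion matrix of $\prod_i(z+k_i)$. Functions $e^{-kt}$ and $te^{-kt}$ with distinct rates $k$ are linearly independent, so the model is structurally identifiable. By Proposition~\ref{prop_linear}, every schedule containing $d$ distinct times resolves $K$. Thus every diffuse design with $m\geq d$ satisfies Assumption~\ref{asmp_design}. Moreover, $(\mathbf 1,0)$ is a scale direction. Statements 1 and 2 now follow from Theorems~\ref{thm_posterior} and~\ref{thm_lower}.

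For statement 3, we use John's operator $\mathcal D=\partial_{b_1}\partial_{k_2}-\partial_{b_2}\partial_{k_1}$ \cite{John}. For each $t$, it annihilates every smooth function of $(b_i-k_it)_{i\in[d]}$, so \eqref{eq_annihilate} holds with $m=1$. With $U_i=e^{b_i}/k_i$, we have $CL=D_0/\sum_iU_i$ and
\[
\mathcal D\log CL=\frac{U_1U_2}{(\sum_iU_i)^2}\Big(\frac1{k_1}-\frac1{k_2}\Big)>0.
\]
In the proof of Proposition~\ref{prop_finite}, take a nonzero $\chi\geq0$ supported in the interior of $K$. Then $\int\log CL\rd\nu=\int\chi\,\mathcal D\log CL\rd p>0$.

Statement 4 allows unbounded supports and needs a different argument, which we give in Appendix~\ref{app_unbounded}.
\end{proof}

We now return to \eqref{eq_two}, for which the results of \cite{Lie} require four samples per patient.

\begin{theorem}\label{thm_two}
For the model \eqref{eq_two} with $p=\log(CL,V_1,Q,V_2)\in\R^4$, statements 1--3 of Theorem~\ref{thm_compartment} hold with $d=2$. Moreover, two samples per patient from a diffuse design identify the population law among all laws on $\R^4$ with $\int e^{a|p|}\rd P<\infty$ for every $a>0$.
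\end{theorem}

The last class contains all Gaussian laws and their finite mixtures, and hence the log-normal random effects that are used in practice.

\begin{proof}
By \cite[Appendix B]{Lie}, $s_1$ has the form \eqref{eq_multi} with $d=2$, and the explicit formulas given there are analytic in $p$. Let $a_i=e^{b_i}$, $k_{10}=CL/V_1$, $k_{12}=Q/V_1$ and $k_{21}=Q/V_2$. The Laplace transform of $s_1$ is
\[
\frac{a_1}{z+k_1}+\frac{a_2}{z+k_2}=\frac{D_0}{V_1}\,\frac{z+k_{21}}{z^2+(k_{10}+k_{12}+k_{21})z+k_{10}k_{21}}.
\]
Setting $z=0$ shows that the two definitions of $CL$ agree. Comparing coefficients gives
\[
V_1=\frac{D_0}{a_1+a_2},\quad k_{21}=\frac{a_1k_2+a_2k_1}{a_1+a_2},\quad k_{10}=\frac{k_1k_2}{k_{21}},\quad k_{12}=k_1+k_2-k_{10}-k_{21}.
\]
So $p\mapsto(b,k)$ is a diffeomorphism onto an open set, and the model is structurally identifiable. It has the scale direction $-(1,1,1,1)$. The proof of statements 1--3 therefore carries over. Finally,
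\[
(k_2-k_1)^2=(k_{10}+k_{12}-k_{21})^2+4k_{12}k_{21},\qquad a_1a_2=\frac{D_0^2}{V_1^2}\,\frac{k_{12}k_{21}}{(k_2-k_1)^2}.
\]
Together with $a_1+a_2=D_0/V_1$, these identities give $|b|+|\log(k_2-k_1)|\leq C(1+|p|)$. Hence the moment condition implies \eqref{eq_tails}.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

We studied the inference of a population law, and of the associated CPM, from fewer samples per individual than there are parameters. The key step is Lemma~\ref{lem_key}, which converts the variation of sampling times between individuals into information about unobserved slopes. It shows that $\lceil n/2\rceil$ samples suffice whenever values and slopes at that many times determine the parameter nondegenerately. By Theorem~\ref{thm_lower}, fewer samples always give strictly worse rates for the law. For the two-compartment model with unrestricted random effects, this answers the question in \cite{Lie}: two samples per patient are necessary and sufficient.

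Some questions remain open. For $d\geq3$ compartments and $\max\{2,d/2\}\leq m<d$, we have shown that the optimal rate is lost, but we have not decided whether identifiability is lost as well. For smaller $m$ it is, by Remark~\ref{rem_hankel} and Theorem~\ref{thm_compartment}. Our lower bound in $d_\Ad$ concerns the whole class of analytic summaries, so the CPM alone might admit a faster rate. Finally, our rates assume a compact parameter set and a known noise level.

\appendix

\section{Auxiliary results}

We use the Bernstein--Walsh--Siciak theorem \cite{Siciak} in the following form. Let $Y\subset\CC^q$ be compact and polynomially convex, and let $f$ be holomorphic near $Y$. Then the uniform distance $e_k(f)$ on $Y$ from $f$ to the polynomials of degree at most $k$ satisfies $\limsup_ke_k(f)^{1/k}<1$.

\begin{lemma}\label{lem_poly}
Let $\Sigma\subset\R^q$ be compact and nonempty, and let $\delta>0$. There are $\delta'\in(0,\delta]$ and $c,C>0$ with the following property. For every holomorphic $f$ on $\Sigma_\delta$ with $|f|\leq1$ and every $k\geq0$, there is a polynomial of degree at most $k$ that is within $Ce^{-ck}$ of $f$ on $\Sigma_{\delta'}$, and whose coefficients have absolute sum at most $Ce^{Ck}$.
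\end{lemma}
\begin{proof}
Compact subsets of $\R^q$ are polynomially convex. Hence there are a compact polynomial polyhedron $Y$ and $\delta'>0$ with $\Sigma_{\delta'}\subset Y\subset\Sigma_\delta$; see \cite[Lemma 2.7.4]{Hor}. By the theorem above, the Banach space of bounded holomorphic functions on $\Sigma_\delta$ is the union over $j\in\mathbb N$ of the sets $\{f:e_k(f)\leq je^{-k/j}\text{ for all }k\}$. These sets are closed, convex and symmetric. By Baire's theorem, one of them contains a ball around zero, which gives the uniform approximation bound. The approximating polynomials are uniformly bounded on a fixed polydisc in $\Sigma_{\delta'}$. Cauchy's estimates and the binomial theorem give the bound on their coefficients.
\end{proof}

\begin{lemma}\label{lem_entire}
Let $h\geq0$ and $M,\gamma,\Lambda>0$. Suppose that $\Psi$ is entire, that $|\Psi(\lambda)|\leq Me^{h|\operatorname{Im}\lambda|}$ on $\CC$, and that $|\Psi(\lambda)|\leq Me^{-\gamma\lambda}$ on $[0,\Lambda]$. Then $|\Psi(0)|\leq Me^{-2\Lambda_0/\pi}$, where $\Lambda_0=\Lambda e^{-4\pi(h+1)/\gamma}$.
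\end{lemma}
\begin{proof}
The functions $\Psi(\lambda)e^{\pm ih\lambda}/M$ are bounded by one in the upper and lower half-planes respectively. For $b\neq0$, the Poisson inequality therefore gives
\[
\log\frac{|\Psi(a+ib)|}M\leq h|b|-\frac{\gamma|b|}\pi\int_0^\Lambda\frac{x\rd x}{(x-a)^2+b^2}.
\]
If $|a+ib|=\Lambda_0\leq x$, then the denominator is at most $4x^2$. So on the circle of radius $\Lambda_0$, the integral is at least $\frac14\log(\Lambda/\Lambda_0)=\pi(h+1)/\gamma$, and the right-hand side is at most $-|b|$. The mean of $|b|$ over this circle is $2\Lambda_0/\pi$, and $\log|\Psi|$ is subharmonic.
\end{proof}

\section{Unbounded random effects in compartment models}\label{app_unbounded}

The following proof is a population version of curve stripping, the classical practice of removing exponentials one at a time, slowest first. Each exponential uses up only one sample.

\begin{proof}[Proof of statement 4 of Theorem~\ref{thm_compartment}]
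Let $\nu=P-P'$ satisfy $\|\fwd\nu\|_1=0$, and write $s(t)=s_1(t,\cdot)$. Call a vector of functions of $p$ \emph{null} if the image of $\nu$ under it is zero. The function $\fwd\nu$ is continuous, and the Fourier transform of $\varphi$ has no zeros. Hence $(s(t_j))_{j\in[m]}$ is null for all $\bt$ in an open set. After discarding and relabelling times, we may assume that $m=d$ and that this set is a product $I_1\times\dots\times I_d$ of open intervals, with $I_d$ to the left of the others.

\emph{Step 1: passing to late times.}
Fix $t_d\in I_d$. If $\operatorname{Re}t\geq t_d$, then $|s(t)|\leq s(t_d)$. Let $f$ be bounded and measurable with bounded support, and let $q_j\geq0$ be integers. Then
\[
\int f(s(t_d))\prod_{j<d}s(t_j)^{q_j}\rd\nu
\]
is holomorphic in $(t_j)_{j<d}$ on $\{\operatorname{Re}t_j>t_d\}$. It vanishes on $I_1\times\dots\times I_{d-1}$, and hence everywhere. Compactly supported measures are determined by their moments. So $(s(t_1),\dots,s(t_d))$ is null whenever $t_d\in I_d$ and $t_1,\dots,t_{d-1}>t_d$.

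We now show by induction on $j=1,\dots,d+1$ that
\begin{equation}\label{eq_null}
(b_1,k_1,\dots,b_{j-1},k_{j-1},s(t_j),\dots,s(t_d))
\end{equation}
is null for all such times. The case $j=d+1$ states that $\nu=0$. Assume the claim for some $j\leq d$. Fix the times other than $t_j$, let $W$ be a bounded real measurable function of the entries of \eqref{eq_null} other than $s(t_j)$, and let $\nu'=W\nu$. It suffices to show that the image of $\nu'$ under $(b_j,k_j)$ is zero. The function
\[
h(t_j)=\log\sum_{l\geq j}e^{b_l-k_lt_j}
\]
is determined by \eqref{eq_null}. Thus the image of $\nu'$ under $h(t)$ is zero for every admissible value $t$ of $t_j$.

\emph{Step 2: the case $j<d$.}
Write $h(t)=b_j-k_jt+r(t)$. For $0<\epsilon\leq1$ and $x\geq0$ we have $\log(1+x)\leq x^\epsilon/\epsilon$, so
\[
0\leq r(t)\leq\frac d\epsilon\,e^{2\epsilon|b|}\,e^{-\epsilon(k_{j+1}-k_j)t}.
\]
Take $\epsilon$ small. By \eqref{eq_tails} and the Cauchy--Schwarz inequality, $\int r(t)\rd|\nu|$ decays faster than every power of $1/t$. For $\psi\in C_c^\infty(\R)$ and every $M\in\mathbb N$, Taylor's theorem now gives, as $t\to\infty$,
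\[
0=\int\psi(-h(t)/t)\rd\nu'=\sum_{q=0}^M\frac{(-t)^{-q}}{q!}\int\psi^{(q)}(k_j)\,b_j^q\rd\nu'+O(t^{-M-1}).
\]
Hence every integral in the sum vanishes. The image of $b_j^q\nu'$ under $k_j$ is thus a finite measure on $\R$ whose $q$-th distributional derivative is zero, so it is zero. For real $\omega$, the function $z\mapsto\int e^{zb_j+i\omega k_j}\rd\nu'$ is holomorphic in a strip around the imaginary axis, by \eqref{eq_tails}, and all its derivatives at $z=0$ vanish. So the image of $\nu'$ under $(b_j,k_j)$ has zero Fourier transform.

\emph{Step 3: the case $j=d$.}
Now $h(t)=b_d-k_dt$, with $t\in I_d$. Let $\omega>0$. Since $k_d>0$, the function $t\mapsto\int e^{i\omega(b_d-k_dt)}\rd\nu'$ is holomorphic in the lower half-plane and continuous up to the real axis. It vanishes on $I_d$, and hence identically, by Schwarz reflection. Thus the Fourier transform of the image of $\nu'$ under $(b_d,k_d)$ vanishes on an open half-plane. By conjugate symmetry and continuity, it vanishes everywhere.
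\end{proof}

\end{document}
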